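# PAC-Learning k local clauses by induction on k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gennaro proved that a predicate defined by $k$ non-recursive Prolog clauses of constant locality can be PAC-learned under any distribution, if the learner may output a program of the same locality with more clauses. His proof delegates the main step to the algorithm of Blum and Singh for $k$-term DNF.

We give a self-contained proof in which that step is a three-line recursion, verified by one short induction. Say that a condition can be afforded if the positive examples violating it can be handled recursively, with $k-1$ in place of $k$. The learner puts every condition it can afford into a single clause. We obtain:

- the theorem on $k$ local clauses at full strength, with an output that contains no negation;
- short proofs of the companion theorem on clauses with at most $k$ literals, and of the tolerance of both results to random classification noise.

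**Keywords:** Inductive Logic Programming, PAC-learning, local clauses, $k$-term DNF.

## 1 Introduction

In Inductive Logic Programming a learner receives background knowledge and labeled facts about an unknown predicate, and must write a logic program for that predicate. The form of the answer matters. A definition by $k$ clauses is a disjunction of $k$ conjunctions. Such a formula is easy to learn as a $k$-CNF, but a $k$-CNF is not a list of clauses for the predicate. Insisting on exactly $k$ conjunctions is intractable already in the propositional case, for $k\ge 2$, unless $\mathbf{NP}=\mathbf{RP}$ [9]. The remaining option is to output polynomially many clauses. This paper shows how little is needed to do so.

### 1.1 Earlier proofs and the new one

The work closest to ours is the following.

1. Džeroski, Muggleton and Russell [4] learned $k$ determinate clauses of constant depth under simple distributions. Cohen [3] introduced local clauses and their translation into propositional features.

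2. Gennaro [6, Theorem 4] proved that $k$ local clauses are learnable under every distribution. This is the theorem we reprove. He applies Cohen's translation and then calls the algorithm of Blum and Singh [1], which learns a $k$-term DNF on $N$ variables by a DNF with $O(N^{k-1})$ terms.

3. Hellerstein, Kletenik, Sellie and Servedio [7, Section 4] explain that algorithm as a case of *seed covering*. This is the simplest account we know, and our comparison follows it. A seed is a short conjunction that retains a positive example and restricts the sample to one consistent with a monomial. One proves that a seed exists, learns the monomial, deletes the positive examples it covers, and starts again on the remaining sample. The number of rounds is bounded by showing that no seed is used twice.

Our proof differs in two ways.

a. It has no seed lemma, no subroutine for monomials, no covering loop and no termination argument. These are replaced by the induction of Section 3.3, and the proof of the main theorem uses no outside result.

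b. It never negates a feature. The terms built by seed covering contain their seeds, and so may contain negated features, which have no counterpart in a definite clause. The translation back to a logic program therefore needs a further argument, which [6] does not give. Here the question does not arise.

Several ingredients are borrowed. The features are Cohen's, and the passage from a sample to a distribution is Occam's razor [2]. The observation that violating one feature of a term removes that term from consideration underlies [1], and our hypotheses have the same order of size as theirs. Taking the longest admissible conjunction goes back to Valiant [10]. Trying every variable in a recursive call with a smaller budget is familiar from the decision tree learner of Ehrenfeucht and Haussler [5]. What we contribute is the rule that forms a clause from the features whose recursive calls succeed, and the proof that results from it.

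### 1.2 Plan of the paper

Section 2 fixes the model. Section 3 proves the learnability theorems, with the main argument in Section 3.3. Section 4 treats noisy labels, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The learning model

We work in the setting of [6, Section 5]. There are no function symbols. The *background knowledge* $\mathcal B$ is a logic program of size $b$ over predicates $p_1,\dots,p_l$ of arity at most $a$. It is either ground or efficient, so in both cases we can decide in polynomial time whether a given fact follows from it.

The target predicate $q$ has arity $n\ge1$ and does not occur in $\mathcal B$. A *clause* has the form

$$q(X_1,\dots,X_n)\leftarrow B_1\wedge\dots\wedge B_r ,$$

where each literal $B_h$ is a background predicate applied to variables. The body may be empty. Variables other than $X_1,\dots,X_n$ are called *free*.

An *example* is a fact $e=q(c_1,\dots,c_n)$. A clause *covers* $e$ if, once each $X_h$ is set to $c_h$, some assignment of constants to the free variables makes every body literal follow from $\mathcal B$. A *program* $\mathcal H$ is a set of clauses, and it covers $e$ if one of its clauses does. Since there is no recursion, this is the same as $\mathcal B\wedge\mathcal H\vdash e$.

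An example is *positive* if the target program covers it, and *negative* otherwise. The learner receives $\mathcal B$, numbers $\epsilon,\delta\in(0,1)$, and labeled examples drawn independently from an unknown distribution $D$. We write $\mathcal E^+$ and $\mathcal E^-$ for the positive and negative parts of this sample. The *error* of a program is the probability under $D$ that it disagrees with the target.

**Definition 1** *A learner PAC-learns a class of programs if, for every $\mathcal B$, every target in the class and every $D$, it outputs with probability at least $1-\delta$ a program of error less than $\epsilon$. Its running time must be polynomial in $n$, $l$, $b$, $1/\epsilon$, $1/\delta$ and the length of the examples.*

A fixed program of error at least $\epsilon$ agrees with $m$ random examples with probability at most $(1-\epsilon)^m\le \exp(-\epsilon m)$. A union bound gives the usual form of Occam's razor [2].

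**Lemma 2** *Fix a family of at most $2^M$ programs, and draw $m\ge (M+\ln(1/\delta))/\epsilon$ examples. With probability at least $1-\delta$, every program of the family that agrees with the sample has error less than $\epsilon$.*

### 2.2 Local clauses

Join two body literals of a clause when they share a free variable. The connected components of this graph are the *locales* of the clause. The clause has *locality $i$* if each locale has at most $i$ literals.

Throughout, $a$, $i$ and $k$ are positive constants, while $n$, $l$ and $b$ may grow. A clause of locality $i$ may have any number of locales.

## 3 Learnability results

### 3.1 From locales to Boolean tests

This subsection is Cohen's translation, included for completeness. A *test* is a conjunction of $i$ background literals, with repetitions allowed, in the variables $X_1,\dots,X_n,V_1,\dots,V_{ai}$. Let $F$ be the set of all tests. Its size $N$ is polynomial:

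$$N\le \bigl(l(n+ai)^a\bigr)^i .$$

An example $e$ *satisfies* a test $t$ if the clause with body $t$ covers $e$. Otherwise $e$ *violates* $t$.

To decide which is the case, it suffices to let the $V_h$ range over the constants occurring in $\mathcal B$ or in $e$. Indeed, any other constant can be replaced by $c_1$ throughout a derivation. So at most $i(b+n)^{ai}$ queries to $\mathcal B$ evaluate a test.

For $S\subseteq F$, let $C(S)$ be the clause whose body is the conjunction of the tests in $S$, each with its own fresh copy of the variables $V_h$. Different tests then share no free variable. Hence every locale lies within one test, and values for the free variables can be chosen for each test separately.

Conversely, take a clause of locality $i$. Each locale has at most $ai$ free variables, so it becomes a test after we rename these variables and repeat a literal as often as needed. Different locales share no free variable, so the clause covers exactly the examples that satisfy all these tests. This proves:

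**Lemma 3** *The clause $C(S)$ has locality $i$, and it covers exactly the examples that satisfy every test in $S$. Every clause of locality $i$ covers the same examples as $C(T)$ for some $T\subseteq F$.*

### 3.2 Clauses with at most k literals

We first dispose of the easier theorem of [6], which is not used in Section 3.3. A clause with at most $k$ body literals has at most $ak$ free variables. Up to renaming, there are therefore at most $L=(1+l(n+ak)^a)^k$ such clauses.

Following Valiant's elimination method [10], list those of locality $i$ and output all that cover no example of $\mathcal E^-$. Every target clause is among them, so the output covers $\mathcal E^+$ and agrees with the sample. There are at most $2^L$ possible outputs, and Lemma 2 applies. We obtain Theorem 3 of [6], without having to enlarge the class of hypotheses.

**Theorem 4** *Programs whose clauses are non-recursive, have locality $i$ and have at most $k$ body literals can be PAC-learned under every distribution, with hypotheses of the same kind.*

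### 3.3 Programs with k local clauses

Now the target has $k$ clauses of unrestricted length. Fix the negative sample $\mathcal E^-$. Say that a program *fits* a set $P$ of positive examples if it covers all of $P$ and nothing in $\mathcal E^-$. For a test $t$, let $P_t$ be the set of examples in $P$ that violate $t$.

The following procedure either returns a program or fails.

> **FIT$(P,j)$**
>
> 1. If $j=0$: return the empty program if $P$ is empty, and fail otherwise.
> 2. Call FIT$(P_t,j-1)$ for every $t\in F$. Let $S$ be the set of tests $t$ whose call returns a program, and call that program $\mathcal H_t$.
> 3. If $C(S)$ covers an example of $\mathcal E^-$, fail. Otherwise return $\{C(S)\}\cup\bigcup_{t\in S}\mathcal H_t$.

We prove two claims by induction on $j$. For $j=0$ both are immediate from step 1.

**Soundness:** *Any program returned by FIT$(P,j)$ fits $P$.*

An example of $P$ that satisfies all tests of $S$ is covered by $C(S)$. Any other example of $P$ lies in $P_t$ for some $t\in S$, and by induction is covered by $\mathcal H_t$. Nothing in $\mathcal E^-$ is covered by $C(S)$, by step 3, or by any $\mathcal H_t$, by induction. ∎

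**Completeness:** *If some program $\{C(T_1),\dots,C(T_j)\}$ fits $P$, then FIT$(P,j)$ does not fail.*

Let $t\in T_j$. The clause $C(T_j)$ covers nothing in $P_t$, so $\{C(T_1),\dots,C(T_{j-1})\}$ fits $P_t$. By induction, $t\in S$. Thus $S\supseteq T_j$, and $C(S)$ covers only examples that $C(T_j)$ covers. None of these is in $\mathcal E^-$, so step 3 returns a program. ∎

**The learner:** Draw a sample and output FIT$(\mathcal E^+,k)$. By Lemma 3 the target can be written as $\{C(T_1),\dots,C(T_k)\}$, where we repeat a clause if there are fewer than $k$. The target fits $\mathcal E^+$, so by the two claims the call returns a program that agrees with the sample.

It remains to count. The recursion is an $N$-ary tree of depth $k$, and each inner node contributes at most one clause. The output therefore has at most

$$s=1+N+\dots+N^{k-1}$$

clauses, each of the form $C(S)$. There are at most $(2^N+1)^s\le 2^{(N+1)s}$ such programs. By Lemma 2, a sample of size

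$$m=\left\lceil\frac{(N+1)s+\ln(1/\delta)}{\epsilon}\right\rceil$$

gives error less than $\epsilon$ with probability at least $1-\delta$. The learner evaluates $N$ tests on $m$ examples and makes $O(N^k)$ calls, each doing polynomial work. We have proved Theorem 4 of [6], in the following form.

**Theorem 5 (Main theorem)** *For all constants $a$, $i$ and $k$, programs of $k$ non-recursive clauses of locality $i$ can be PAC-learned under every distribution. The learner is an explicit algorithm. It uses $O((N^k+\log(1/\delta))/\epsilon)$ examples and outputs $O(N^{k-1})$ non-recursive definite clauses of locality $i$, where $N\le(l(n+ai)^a)^i$.*

**Example 1** Let the target be

$$\begin{aligned}
discount(X)&\leftarrow mother(X,V)\wedge student(X)\\
discount(X)&\leftarrow retired(X).
\end{aligned}$$

For brevity keep only the four tests $u=mother(X,V)$, $v=student(X)$, $w=retired(X)$ and $z=tall(X)$. Suppose there are two positive examples: $e_1$ satisfies just $u$ and $v$, and $e_2$ satisfies just $w$. There is one negative example, which satisfies just $u$.

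In FIT$(\{e_1,e_2\},2)$, the tests $u$ and $v$ are violated only by $e_2$, and their calls return the clause $C(\{w\})$. The test $w$ is violated only by $e_1$, and its call returns $C(\{u,v\})$. The test $z$ is violated by both, so its call builds the clause with empty body and fails. Hence $S=\{u,v,w\}$, and the output consists of the two target clauses and the redundant clause $C(\{u,v,w\})$.

## 4 Imperfect data: classification errors

The same induction gives the noise tolerance stated in [6, Corollary 5]. For this extension only, we use one outside result, as [6] does.

A *statistical query* with tolerance $\tau$ names a polynomial-time decidable property of correctly labeled examples. The answer is the probability of that property under $D$, up to an additive error of at most $\tau$.

**Kearns's theorem [8]:** Suppose that, for each $\epsilon$, a polynomial-time algorithm finds a hypothesis of error less than $\epsilon$ using only statistical queries of inverse polynomial tolerance, and that its hypotheses can be evaluated in polynomial time. Then the class is PAC-learnable, with the same kind of hypotheses, when each label is flipped independently with probability $\eta\le\eta_0<1/2$. The learner is given $\eta_0$, and its time is also polynomial in $1/(1-2\eta_0)$.

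**FIT with statistical queries:** Let $\mathcal E^+$ and $\mathcal E^-$ now be the sets of *all* positive and *all* negative examples, and run FIT$(\mathcal E^+,k)$. Each set $P$ that occurs consists of the positive examples violating every test in a list of at most $k$ tests, and we represent it by that list.

There are $R=1+N+\dots+N^k$ calls. Each consults the data once, to ask whether a set is empty. In step 1 that set is $P$, and in step 3 it is the set of negative examples covered by $C(S)$. We answer by querying the probability of the set with tolerance $\tau=\epsilon/(3R)$, and *declaring* it empty if the reply is at most $\tau$.

A set that really is empty is always declared empty. So the completeness proof is unchanged, and a program is returned. The induction for soundness now shows that every uncovered example of $P$, and every covered negative example, belongs to some set that was declared empty. There are at most $R$ such sets, each of probability at most $2\tau$. The error is therefore at most $2R\tau<\epsilon$.

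The algorithm of Section 3.2 is handled in the same way, with $\tau=\epsilon/(3L)$. We keep a clause when the set of negative examples it covers is declared empty. All target clauses are kept, and the error is at most $2L\tau<\epsilon$. Kearns's theorem now gives:

**Corollary 6** *The classes of Theorems 4 and 5 remain PAC-learnable under every distribution, with the same kinds of hypotheses, under random classification noise of any rate $\eta<1/2$.*

## 5 Concluding remarks

The main theorem rests on one observation: a test may be added to a clause whenever the positive examples it excludes can be covered by other clauses. Every test of a target clause has this property, so the learner can add all such tests without finding out which of them belong to the target.

We have not considered the extensions in [6] to recursive clauses with queries or to incomplete background knowledge, which concern different learning models. Our argument also leaves a quantitative question.

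**Open Problem 1** FIT keeps the programs of all its successful calls, and Example 1 shows that the output can be redundant. For fixed $k$, can a polynomial-time learner always manage with substantially fewer than $N^{k-1}$ definite clauses, say $N^{o(k)}$ at constant accuracy?
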